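# Quantum Dense Network Coding Halves Communication Only for Solvable Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum dense network coding lets a receiver learn the product of two group elements, held by two entangled senders, from half as many qubits as it would need bits. The known protocol requires a group that indexes a nice error basis. We ask which finite groups reach this factor of two when many products are computed together and every strategy is allowed. We prove that such a group must be solvable. For each non-solvable $G$ there is a $c>0$ such that, for large $k$, any strategy sending at most $k(\log|G|+c)$ qubits in total gets $k$ random products all correct with probability at most $2^{-ck}$, however much entanglement the senders share. The last step of the proof relies on the classification of finite simple groups. In the other direction, every nontrivial finite group asymptotically gains a factor of at least $4/3$, and the factor for $S_m$ tends to two. The quaternion group reaches two although none of its powers indexes a nice error basis.

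## 1 Introduction

Superdense coding doubles the number of bits that a qubit can carry, provided the sender is entangled with the receiver [1]. A similar doubling is possible when two senders are entangled only with each other and the receiver wants a function of their inputs. This effect has been used for private information retrieval [2], private simultaneous messages [3], summation over networks [4], and entanglement witnessing [5]. All of these protocols are built on linear or affine maps.

George and Doolittle [6] named the effect dense network coding (DNC) and identified algebraic structure behind it. They call a group of order $d^2$ *tightly network codeable* (TNC) if it has a projective representation by $d^2$ mutually orthogonal unitaries on $\mathbb C^d$. Its product can then be computed with $\log d$ qubits from each sender, while $2\log d$ bits or qubits are needed if either entanglement or quantum communication is missing. They also showed that TNC groups are exactly the index groups of nice error bases [7, 8]. By a theorem of Howlett and Isaacs [9], these groups are solvable.

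This restricts one protocol, but it does not restrict the task. The senders may use arbitrary channels on an arbitrarily large entangled state, code across many instances, send a few extra qubits, and tolerate errors. Such freedom matters: we show that it gives the quaternion group the full factor of two, even though no power of that group is TNC. Moreover, the usual cut-set bounds depend only on the order of the group. It is therefore natural to ask whether *every* finite group can be dense network coded at the ideal rate.

In this work we answer this question negatively, and show that solvability is forced by the communication task itself. For a non-solvable group, the success probability decays exponentially at all rates close enough to the ideal one. We also give an exact protocol that saves communication for every finite group. Together the two results show that the symmetric groups $S_m$ with $m\ge5$ come arbitrarily close to the factor of two and never attain it.

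## 2 Results

### 2.1 Multiaccess Networks and the Advantage of a Group

We use the entanglement-assisted quantum multiaccess network $\mathbf Q^E(d_1,d_2)$ of [6]. Senders 1 and 2 receive independent uniform elements $x,y$ of a finite group $G$. They share any finite-dimensional state, and apply channels $\mathcal E_x$ and $\mathcal F_y$ with output dimensions $d_1$ and $d_2$. The receiver measures the resulting state $\rho_{x,y}$ with a POVM $\{\Pi_z\}_{z\in G}$. The optimal success probability is

$$P_S^G(d_1,d_2):=\sup\ \mathbb E_{x,y}\operatorname{Tr}[\Pi_{xy}\rho_{x,y}].$$

Computing $k$ products in $G$ is the same as computing one product in $G^k$. Logarithms are base two.

**Definition 1.** For a nontrivial finite group $G$, let $R(G)$ be the infimum of all $R$ such that $P_S^{G^k}(\lfloor2^{kR}\rfloor,\lfloor2^{kR}\rfloor)\to1$ as $k\to\infty$. The *advantage* of $G$ is $\alpha(G):=\log|G|/R(G)$.

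The numerator is the rate needed without entanglement or without quantum communication [6]. The following standard bound gives $\alpha(G)\le2$.

**Lemma 2.** $P_S^G(d_1,d_2)\le\min\{d_1,d_2\}^2/|G|$.

*Proof.* The marginal $\rho_x$ of the first message does not depend on $y$, and $\rho_{x,y}\le d_2\,\rho_x\otimes I$. Since $\sum_y\Pi_{xy}=I$, the success probability is at most $d_2^2/|G|$. The other bound is symmetric. ∎

If some power of $G$ is TNC, then $\alpha(G)=2$ by [6]. This includes all abelian groups.

### 2.2 The Factor of Two Requires Solvability

Our main result is the following. It is proved in Appendices B–D.

**Theorem 1 (Solvability).** Let $G$ be a finite group that is not solvable. There are $c>0$ and $k_0$, depending only on $G$, such that for all $k\ge k_0$,

$$\log(d_1d_2)\le k(\log|G|+c)\quad\Longrightarrow\quad P_S^{G^k}(d_1,d_2)\le2^{-ck}.$$

In particular, $\alpha(G)<2$.

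The proof is by compactness and gives no explicit value of $c$. The theorem yields a description of solvable groups in terms of communication.

**Corollary 3.** A finite group is solvable if and only if it embeds in a finite group with advantage two.

*Proof.* One direction follows from Theorem 1. For the other, Gagola [10] showed that every finite solvable group embeds in $H/Z(H)$ for a finite group $H$ with an irreducible character of degree $|H:Z(H)|^{1/2}$. That character vanishes off the center, so $H/Z(H)$ is TNC. ∎

### 2.3 Dense Network Coding Every Group

Non-solvable groups still benefit from entanglement. Let $G$ have order $n$ and irreducible unitary representations $U_\lambda$ of dimensions $d_\lambda$. Writing $|U\rangle\!\rangle=\sum_{a,b}U_{ab}|a\rangle|b\rangle$, define

$$|\Psi_g\rangle=\sum_\lambda\sqrt{d_\lambda/n}\;|\lambda\rangle|\lambda\rangle|U_\lambda(g)\rangle\!\rangle .$$

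These states are orthonormal by character orthogonality, and are familiar from group estimation [11]. Sending them directly would transmit $\lambda$ twice. We remove half of this redundancy with a piggybacking idea from distributed compression [12].

Sort the representations into nonempty classes $j\ge0$ according to $2^{j-1}<d_\lambda\le2^j$. Let class $j$ have $\kappa_j$ members, let $m_j$ be the least power of two with $m_j^4\ge\kappa_j$, and put $m=\max_jm_j$. Name the members of class $j$ by distinct tuples $(a,b,c,e)\in\mathbb Z_{m_j}^4$.

> **Protocol 1: Dense Network Coding for an Arbitrary Group**
>
> **Inputs:** $x,y\in G$, and the state $|\Psi_1\rangle$ shared by the senders.
>
> 1. Controlled on $\lambda$, Sender 1 applies $U_\lambda(x)$ and Sender 2 applies $U_\lambda(y)^T$. The remaining steps are performed coherently in $j$.
> 2. Sender 1 Fourier transforms $a$ into a register $\mu$ and replaces $b$ by $b+\mu$. Sender 2 Fourier transforms $c$ into a register $\nu$ and replaces $e$ by $e+\nu$.
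> 3. Each sender prepares a maximally entangled pair of local dimension $m/m_j$. It keeps one half together with its Fourier register, regarded jointly as $\mathbb C^m$, and sends everything else.
> 4. The receiver reversibly converts $(b+\mu,c,e)$ and $(a,b,e+\nu)$ into $(a,b,c,e,\mu,\nu)$. It undoes the Fourier phases, rebuilds $|\lambda\rangle|\lambda\rangle$, and measures in the orthonormal family $\{|\Psi_g\rangle\}$.

**Theorem 2 (Advantage for Every Group).** If $G$ has order $n$ and $\kappa$ conjugacy classes, Protocol 1 computes its product without error using messages of dimension at most $16\kappa^{1/4}\sqrt{n(2+\log n)}$. Consequently, for $n>1$,

$$\alpha(G)\ge\frac{4\log n}{2\log n+\log\kappa}\ge\frac43 .$$

*Proof.* Step 1 produces $|\Psi_{xy}\rangle$. Once the phases are undone, the receiver's $\mu$ and $\nu$ are maximally entangled with the senders' copies. With the padding of Step 3, they form two maximally entangled states of local dimension $m$, the same for every $j$. These states factor out and leave $|\Psi_{xy}\rangle$ with the receiver.

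Let $n_j$ be the sum of $d_\lambda^2$ over class $j$. Then $2^jm_j^2\le4\cdot2^j\sqrt{\kappa_j}\le8\sqrt{n_j}$. Each message has dimension at most

$$\sum_j2^jm_j^3\frac m{m_j}\le8m\sum_j\sqrt{n_j}\le16\kappa^{1/4}\sqrt{n(2+\log n)},$$

because $\sum_jn_j=n$ and there are at most $2+\log n$ classes. Applying this to $G^k$ gives $R(G)\le\frac12\log n+\frac14\log\kappa$. Finally, $\kappa\le n$. ∎

With vanishing rather than zero error, the asymptotic rate can also be obtained by applying the distributed compression theorem of [13] to the states $|\Psi_g\rangle$. Since $S_m$ has at most $2^m$ conjugacy classes, Theorems 1 and 2 give

$$2-O(1/\log m)\le\alpha(S_m)<2\qquad(m\ge5).$$

### 2.4 The Factor of Two Beyond Tightly Network Codeable Groups

One might hope to prove Theorem 1 by showing that $\alpha(G)=2$ makes some power of $G$ TNC. This is false, as we show in Appendix E.

**Theorem 3 (Quaternion Group).** No group $Q_8^k$ with $k\ge1$ is TNC. Nevertheless, for even $k$ its product can be computed without error using $3k/2+1$ qubits from each sender. Hence $\alpha(Q_8)=2$.

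## 3 Discussion

We have shown that the rate of dense network coding detects the structure of a group, whereas the classical rate sees only its order. For example, $\mathbb Z_{60}$ has advantage two, while $1.67<\alpha(A_5)<2$. Solvability is the strongest necessary condition that is inherited by subgroups, by Corollary 3.

We have not determined which solvable groups have advantage two. The smallest undecided case is $S_3$. Theorem 3 suggests that an answer should involve projective representations of large subgroups of $G^k$. It would also be useful to make $c$ explicit, and to compute $\alpha(G)$ for even one non-solvable group.

## 4 Methods

Here we outline the proof of Theorem 1. We assume a sequence of strategies with $o(k)$ surplus qubits and success probability $2^{-o(k)}$, and extract from it an exact projective representation.

### 4.1 From a Protocol to a Ring

A TNC representation lets one multiply the encoded element on the left by acting on the first message, and on the right by acting on the second. We show that any near-ideal strategy gives local channels that can do this nine times in a row with probability $2^{-o(k)}$. The argument is spectral, in the spirit of the theory of approximate representations [14].

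Purifying this experiment gives a state on a ring of twenty nodes. We condition it on success in a small set of coordinates, as in Raz's proof of parallel repetition [15]. The dimension constraint then implies that an arc of the ring has little entanglement once the product of its labels is known.

### 4.2 Reduction to a Single Coordinate

Averaging turns these $o(k)$ bounds into $o(1)$ bounds for one coordinate, and Uhlmann's theorem turns those into local unitaries. A similar combination is used for parallel repetition of entangled games [16].

The difficulty is that the unitaries could depend on all the other coordinates of the encoded element. We remove almost all of this dependence for elements of the commutator subgroup. To do so, we use three consecutive multiplications and show that the middle one is hidden from the outer two.

### 4.3 Recovering a Central Extension

We construct the same unitaries at three places on the ring. Comparing them shows that, in the limit, they generate a central extension of $D\times D$, where $D$ is the last term of the derived series of $G$. This resembles the extraction of edge symmetries from spin chains [17], and the conjugation relations are those of the group associated with a quandle [18].

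The dimension constraint finally forces all irreducible projective representations of $D$ in one cohomology class to be related by automorphisms. Navarro and Rizo's extension [19] of the Howlett–Isaacs theorem excludes this unless $D$ is trivial.

## A Preliminaries

**Distances.** We use standard entropy inequalities, Fano's inequality and Pinsker's inequality without comment. The Powers–Størmer inequality states that $\|\sigma^{1/2}-\sigma'^{1/2}\|_2^2\le\|\sigma-\sigma'\|_1$ for positive operators [20]. With Uhlmann's theorem it has the following consequence. Let $\xi\in\mathcal H\otimes\mathcal K$ and $\xi'\in\mathcal H'\otimes\mathcal K$ be unnormalized vectors with marginals $\sigma,\sigma'$ on $\mathcal K$, where $\dim\mathcal H=\dim\mathcal H'$. Then some unitary $V:\mathcal H\to\mathcal H'$ satisfies

$$\|V\xi-\xi'\|^2\le\|\sigma-\sigma'\|_1.\tag{1}$$

**Labels and conditional entanglement.** We consider pure states on a set of nodes. Each node has an internal register and a *label* register with a fixed basis. A *variable* $Y$ is a function of the labels. Measuring it means applying the projectors $[Y=y]$ onto its level sets.

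For a set of nodes $A$ with complement $\bar A$, let $E(A|Y)=E(\bar A|Y)$ be the average entanglement entropy of $A$ after $Y$ is measured. The entropy $H(X|A,Y)$ refers to the state obtained by measuring $X$ and $Y$ and keeping the quantum system $A$.

**Lemma 4.** Let $X$ take values in a set $\mathcal X$.

1. If $X$ is a function of $Y$ and the labels on one side, $A$ or $\bar A$, then
$$E(A|Y,X)\le E(A|Y)\le E(A|Y,X)+\log|\mathcal X|.$$
2. If that side is $A$, then $H(X|\bar A,Y)=H(X|Y)-E(A|Y)+E(A|Y,X)$.
3. If $A$ and $B$ are disjoint or nested, then $E(A\triangle B|Y)\le E(A|Y)+E(B|Y)$.

*Proof.* Fix the value of $Y$. Measuring $X$ on one side decomposes the state of the other side into an ensemble. The drop in entanglement is the Holevo information of this ensemble, which lies between $0$ and $\log|\mathcal X|$. This gives Items 1 and 2. Item 3 is subadditivity together with the Araki–Lieb inequality. ∎

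We call the passage from $Y$ to $(Y,X)$ in Item 1 a *one-sided refinement*.

**Groups.** A finite perfect group $D$ has a universal central extension $\hat D$, which is finite and perfect. Automorphisms of $D$ lift to $\hat D$. Every perfect central extension of $D\times D$ is a quotient of $\hat D\times\hat D$, compatibly with the maps to $D\times D$ [21, §33]. We need the following special case of the first main theorem of [19], whose proof uses the classification of finite simple groups.

**Proposition 5 (Navarro–Rizo).** Let $M$ be a central subgroup of a finite group $H$, and let $\omega$ be a linear character of $M$. Suppose that any two irreducible characters of $H$ lying over $\omega$ are related by an automorphism of $H$ that preserves $M$. Then $H/M$ is solvable.

## B From a Protocol to a Ring

Throughout Appendices B–D, suppose that Theorem 1 fails for a non-solvable group $G$. Put $q=|G|$, $\Gamma=G^k$ and $n=q^k$. There is then a sequence of strategies with $k\to\infty$, $d_1d_2\le2^{o(k)}n$ and success probability $p\ge2^{-o(k)}$. Asymptotic notation refers to this sequence, and implied constants may depend on $G$.

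By Lemma 2, both dimensions are at most $2^{o(k)}\sqrt n$. We embed both messages in $\mathbb C^d$, where $n\le d^2\le2^{o(k)}n$. We take the shared state $\psi$ to be pure by giving its purification to Sender 1. The group $\Gamma\times\Gamma$ acts on $\Gamma$ by $(l,r)z=lzr^{-1}$.

### B.1 Repeated Multiplication by Local Channels

**Lemma 6.** There are a POVM $\{\Pi_z\}_{z\in\Gamma}$ on $\mathbb C^d\otimes\mathbb C^d$ with $\operatorname{Tr}\Pi_z\le2^{o(k)}$, and channels $\mathcal L_l,\mathcal R_r$ on $\mathbb C^d$, with the following property. For $\mathcal N_{(l,r)}=\mathcal L_l\otimes\mathcal R_r$ and independent uniform $\gamma_1,\dots,\gamma_9\in\Gamma\times\Gamma$,

$$\frac1{d^2}\sum_z\mathbb E\operatorname{Tr}\big[\Pi_{\gamma_9\cdots\gamma_1z}\,(\mathcal N_{\gamma_9}\circ\cdots\circ\mathcal N_{\gamma_1})(\Pi_z)\big]\ge2^{-o(k)}.\tag{2}$$

*Proof.* We first trim the measurement. At most $pn/2$ effects have trace above $2d^2/(pn)$. As $xy$ is uniform, they contribute at most $p/2$ to the success probability. Replace them by zero, and add $1/n$ of their sum to every effect. Now $\operatorname{Tr}\Pi_z\le2^{o(k)}$. We write $p\ge2^{-o(k)}$ for the new success probability.

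Next we flatten the marginals. Put $K=16d^2/(pn)$. Let $P_x$ and $Q_y$ project onto the eigenvalues above $K/d$ of the first and second marginals of $\rho_{x,y}$. Their ranks are at most $d/K$. Write $\bar P_x=I-P_x$ and $\bar Q_y=I-Q_y$, and set

$$\sigma_{x,y}=(\bar P_x\otimes\bar Q_y)\rho_{x,y}(\bar P_x\otimes\bar Q_y).$$

Split a purification of $\rho_{x,y}$ using $I=\bar P_x\otimes\bar Q_y+P_x\otimes I+\bar P_x\otimes Q_y$. The last two pieces have reduced states at most $P_x\otimes I$ and $I\otimes Q_y$. Each therefore has average success weight at most $d^2/(Kn)=p/16$. The square root of the success weight is a seminorm on families of vectors, so

$$\mathbb E\operatorname{Tr}[\Pi_{xy}\sigma_{x,y}]\ge(\sqrt p-2\sqrt p/4)^2=p/4.$$

For a positive operator $J$ on $\mathbb C^d\otimes\mathbb C^d$, let $\hat J$ be the completely positive map defined by $\operatorname{Tr}[O^\dagger\hat J(O')]=\operatorname{Tr}[J(O^\dagger\otimes O'^T)]$. We regard $\hat J$ as an operator on Hilbert–Schmidt space. The map $J\mapsto\hat J$ preserves Hilbert–Schmidt inner products. We have $\hat\sigma_{x,y}=A_x^\dagger B_y$, where

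$$A_xO=\big(\mathcal E_x^\dagger(\bar P_xO\bar P_x)\otimes I\big)\psi,\qquad B_yO=\big(I\otimes\mathcal F_y^\dagger(\bar Q_yO^T\bar Q_y)\big)\psi.$$

Summing the Kadison–Schwarz inequality over matrix units gives $\|A_x\|_2^2\le d$ and $\|B_y\|_2^2\le d$.

Define $\Lambda_z=(d/K)\,\mathbb E_g\,\hat\sigma_{g,g^{-1}z}$. Both marginals of $\sigma_{x,y}$ are at most $KI/d$, so $\Lambda_z(I)\le I$ and $\Lambda_z^\dagger(I)\le I$. Form the block matrices

$$\mathbf U=(\Lambda_{xy}/n)_{x,y},\qquad\mathbf P=(\hat\Pi_{xy}/n)_{x,y}.$$

They satisfy

$$\|\mathbf U\|_1\le\frac{d^2}K=\frac{pn}{16},\qquad\|\mathbf U\|_2\le\frac dK,\qquad\|\mathbf P\|_2^2\le\frac{d^2}n,\qquad\operatorname{Tr}[\mathbf P^\dagger\mathbf U]\ge\frac{dp}{4K}.$$

The first bound follows from $\Lambda_{xy}=(d/K)\,\mathbb E_gA_{xg}^\dagger B_{g^{-1}y}$ and Hölder's inequality. The next two use $\|\sigma_{x,y}\|_2\le1$ and $\Pi_z^2\le\Pi_z$.

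Take a singular value decomposition $\mathbf U=\sum_js_j|u_j\rangle\langle v_j|$. Put $b_j=|\langle u_j|\mathbf P|v_j\rangle|$ and $\theta=p/(4K^2)$. By Cauchy–Schwarz,

$$\sum_{s_j<\theta}s_jb_j\le\sqrt{\theta\|\mathbf U\|_1}\,\|\mathbf P\|_2\le\frac{dp}{8K}.$$

Thus $\sum_{s_j\ge\theta}s_jb_j\ge dp/(8K)$, and another application of Cauchy–Schwarz gives $\sum_{s_j\ge\theta}b_j^2\ge p^2/64$. Therefore

$$\operatorname{Tr}\big[\mathbf P^\dagger(\mathbf U\mathbf U^\dagger)^9\mathbf P(\mathbf U^\dagger\mathbf U)^9\big]\ge\theta^{36}p^2/64=2^{-o(k)}.\tag{3}$$

Let $\mathcal L_l=\mathbb E_g\Lambda_{lg}\Lambda_g^\dagger$ and $\mathcal R'_r=\mathbb E_g\Lambda_g^\dagger\Lambda_{gr^{-1}}$. Then $(\mathbf U\mathbf U^\dagger)_{lx,x}=\mathcal L_l/n$ and $(\mathbf U^\dagger\mathbf U)_{y,yr^{-1}}=\mathcal R'_r/n$. Let $\mathcal R_r$ have the transposed Kraus operators of $\mathcal R'_r$. The map $\mathcal L_l\hat J\mathcal R'_r$ corresponds to the operator $(\mathcal L_l\otimes\mathcal R_r)(J)$. Expanding (3) and multiplying by $n/d^2$ now gives (2).

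The maps $\mathcal L_l$ and $\mathcal R_r$ do not increase trace. We complete them to channels by adding completely positive maps, which cannot decrease the left side of (2). ∎

### B.2 The Ring State

We purify the experiment in (2) as follows.

1. Start with two maximally entangled pairs of local dimension $d$. A *top cap* takes one half of each and applies the isometry $\sum_z|z\rangle\otimes(\Pi_z^T)^{1/2}$. Its label is $z_0$.
2. The two free systems pass through nine *left links* and nine *right links*, respectively. A left link applies $n^{-1/2}\sum_l|l\rangle\otimes V_l$, where $V_l$ dilates $\mathcal L_l$, and keeps the label and the environment. Right links use $\mathcal R_r$.
3. A *bottom cap* receives both systems and applies $\sum_z|z\rangle\otimes\Pi_z^{1/2}$. Its label is $\hat z$.

This gives a pure state $\Theta^0$ on a ring of twenty nodes. The two $j$th links form *cut* $j$, with label $\gamma_j=(l_j,r_j)$. Let $\mathsf R$ denote all eighteen links and $\mathsf C$ the two caps. Define

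$$z_j=\gamma_jz_{j-1},\qquad\gamma=\gamma_9\cdots\gamma_1.$$

We denote restriction to a set of coordinates $S$ by a superscript, as in $z_j^S$, and a single coordinate likewise, as in $z_j^i$.

By (2), $\hat z=z_9$ with probability at least $2^{-\delta k}$, where $0<\delta=o(1)$. Start with $J=\emptyset$. While some coordinate fails with probability above $\sqrt\delta$, conditioned on $\hat z^J=z_9^J$, add it to $J$. Since

$$2^{-\delta k}\le\Pr[\hat z^J=z_9^J]\le(1-\sqrt\delta)^{|J|},$$

the process stops with $|J|\le\sqrt\delta\,k$. Let $\Theta$ be the normalization of $[\hat z^J=z_9^J]\Theta^0$. In $\Theta$, every coordinate satisfies $\hat z^i=z_9^i$ with probability at least $1-\sqrt\delta$. All entropies below refer to $\Theta$.

**Lemma 7.** There is an $\varepsilon$ with $1\le\varepsilon=o(k)$ such that the following hold.

1. Let $X,Y$ be functions of $(z_0,\gamma_1,\dots,\gamma_9)$. Suppose that, when these labels are independent and uniform, $X$ is uniform on $\mathcal X$ and independent of $Y$. Then $H(X|Y)\ge\log|\mathcal X|-\varepsilon$.
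2. If $A$ consists of cuts $a,\dots,b$, then $E(A|\gamma_b\cdots\gamma_a)\le\varepsilon$ and $E(A|z_{a-1},z_b)\le\varepsilon$.
3. $H(\gamma|\mathsf C)\le\varepsilon$.

*Proof.* In $\Theta^0$, the labels $z_0,\gamma_1,\dots,\gamma_9$ are independent, the $\gamma_j$ are uniform, and $\Pr[z_0=z]=\operatorname{Tr}\Pi_z/d^2$. Their distribution in $\Theta$ is therefore at most $2^{o(k)}$ times the uniform one. Data processing for relative entropy gives Item 1.

For Item 2, consider an arc $A'$ and a variable $h$ of one of these types:

- consecutive left links, with $h$ the ordered product of their labels;
- consecutive right links, with $h$ the ordered product of their labels;
- the top cap together with the first $j\ge0$ cuts, with $h=z_j$.

The arc is joined to the rest of $\Theta^0$ by two systems of dimension $d$. The projector defining $\Theta$ depends on the arc only through $h^J$. Hence $\Theta$ has Schmidt rank at most $d^2q^{|J|}$ across the arc, and $E(A')\le\log n+o(k)$.

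Item 1 gives $H(h)\ge\log n-o(k)$. The labels outside the arc determine $h^i$ whenever $\hat z^i=z_9^i$, so Fano's inequality in each coordinate gives $H(h|\bar A')=o(k)$. By Lemma 4,

$$E(A')\ge\log n-o(k),\qquad E(A'|h)=o(k).\tag{4}$$

The set $A$ is the union of a left arc and a right arc. It is also the difference of two arcs of the third type. In either description, adding the second arc's variable is a one-sided refinement for the first, and conversely. Lemma 4 gives Item 2.

For Item 3, let $\rho^0_{\mathsf R}$ be the state of the links in $\Theta^0$. It is a product between the left and right links. Let $\mathcal P$ dephase $\gamma^J$. Given $\gamma^J$, the projector defining $\Theta$ acts only on the caps. The pinching inequality therefore gives

$$\rho_{\mathsf R}\le q^{2|J|}\mathcal P(\rho_{\mathsf R})\le q^{2|J|}2^{\delta k}\,\mathcal P(\rho^0_{\mathsf R}).$$

The last state is also a product, so the left and right links have mutual information $o(k)$. By (4), $E(\mathsf R)\ge2\log n-o(k)$. Hence $H(\gamma|\mathsf C)=H(\gamma)-E(\mathsf R)+E(\mathsf R|\gamma)=o(k)$. ∎

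## C Reduction to a Single Coordinate

Choose integers $m_1,m_2$ such that $\varepsilon/m_1$, $m_1/m_2$ and $m_2/k$ all tend to zero. Draw $i\in T\subset S\subset\{1,\dots,k\}$ uniformly subject to $|S|=m_2$ and $|S\setminus T|=m_1$. Put $S_0=S\setminus\{i\}$ and $T_0=T\setminus\{i\}$.

The next two proofs exhibit a fixed number of non-negative quantities whose expectations over this choice are $o(1)$. We fix $(i,T,S)$ so that all of them are $o(1)$. Both lemmas refer to that choice.

### C.1 What the Links Can See

For $y\in G$, let $\Theta_y=[z_0^i=y]\Theta$. An operator is *admissible of degree* $s\in G\times G$ if it acts on $\mathsf R$ controlled by $z_0^{S_0}$, commutes with $\gamma^{S^c}$, and changes the value of $\gamma^i$ to $\gamma^is^{-1}$. Products and adjoints of admissible operators are admissible, and degrees multiply.

**Lemma 8.** Let $X$ be admissible with $\|X\|=O(1)$.

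1. If $X$ has degree $1$, then $\langle\Theta_y|X|\Theta_y\rangle=q^{-1}\langle\Theta|X|\Theta\rangle+o(1)$ for every $y$.
2. If $X$ has any other degree, then $\langle\Theta|X|\Theta\rangle=o(1)$.

*Proof.* Given $S_0$, the coordinate $i$ is uniform in $S_0^c$. Lemmas 4 and 7 give $E(\mathsf R|\gamma^{S_0^c})=O(m_2)$, and hence

$$H(z_0|\mathsf R,\gamma^{S_0^c})\ge k\log q-O(m_2).$$

By the chain rule and subadditivity,

$$\mathbb E_i\big[\log q-H(z_0^i|\mathsf R,\gamma^{S_0^c},z_0^{S_0})\big]=O(m_2/k).$$

Thus $z_0^i$ is, up to $o(1)$ in trace norm, uniform and independent of the conditioning systems. An operator of degree $1$ commutes with all the measured variables, which proves Item 1.

Measuring $z_0^{S_0}$ raises the joint entropy of $\gamma$ and $\mathsf C$ by at most $m_2\log q$, and does not lower the entropy of $\mathsf C$. So Lemma 7 gives $H(\gamma^{S_0^c}|\mathsf C,z_0^{S_0})=O(m_2)$. By the chain rule,

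$$\mathbb E_i\,H(\gamma^i|\mathsf C,z_0^{S_0},\gamma^{S^c})=O(m_2/k).$$

Given $(z_0^{S_0},\gamma^{S^c})$, the state on $\mathsf{RC}$ is pure. The displayed entropy is therefore the average relative entropy from the state of $\mathsf R$ to its dephasing in $\gamma^i$. These states are $o(1)$-close on average. An operator of degree other than $1$ has expectation zero in the dephased state, which proves Item 2. ∎

### C.2 Local Unitaries

Let $D$ be the last term of the derived series of $G$. It is nontrivial, perfect and normal. The stabilizer of $y\in G$ in $D\times D$ is

$$D_y=\{(h,y^{-1}hy):h\in D\}.$$

For $B\in\{1,2,3\}$, *block* $B$ consists of cuts $3B-2,3B-1,3B$. Its product is $\beta_B=\gamma_{3B}\gamma_{3B-1}\gamma_{3B-2}$.

**Lemma 9.** For every $B$, $y\in G$ and $s\in D_y$, there is a unitary $O_B(s,y)$ with the following properties.

1. It acts on block $B$, controlled by $z_{3B-3}^{S_0}$. It commutes with $z_{3B}^{S_0}$ and $\beta_B^{S^c}$, and changes $\beta_B^i$ to $\beta_B^is^{-1}$.
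2. $\|(O_B(s,y)-I)[z_{3B-3}^i=y]\Theta\|=o(1)$.

*Proof.* We treat $B=1$. The other cases follow by shifting indices, since $z_{3B-3}$ is a function of the labels outside block $B$. Let $A$ consist of cuts 1 and 3, and let $A_2$ be cut 2. Put

$$Y=(z_0^S,z_1^S,z_2^S,z_3^S,\gamma_1^{S^c},\gamma_2^{S^c},\gamma_3^{S^c}),\qquad g_j=l_j^S,\qquad\pi=g_3g_2g_1.$$

The pair $(Y,g_j)$ determines $\gamma_j$. For uniform labels, $(g_1,g_2,g_3)$ is uniform and independent of $(Y,z_0)$. Write $x_j=g_j^i$ and $Y'=(Y,g_2^{T_0})$.

*(The middle label is hidden.)* The variable $(Y,z_0)$ arises from $(z_1,z_2)$ by two one-sided refinements for $A_2$. Thus $E(A_2|Y,z_0)\le\varepsilon$, and

$$H(g_2|A,Y)\ge H(g_2|A,Y,z_0)\ge m_2\log q-2\varepsilon.$$

Given $(S,T_0)$, the coordinate $i$ is uniform among the $m_1+1$ elements of $S\setminus T_0$. The chain rule and subadditivity give

$$\mathbb E_i[\log q-H(x_2|A,Y')]\le2\varepsilon/m_1.$$

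Let $\rho_{w,x_2}$ be the unnormalized state of $A$ for outcomes $Y'=w$ and $x_2$. Let $\rho_w=\sum_{x_2}\rho_{w,x_2}$, which is its state when only $Y'$ is measured. For each value of $x_2$ we obtain

$$\sum_w\|\rho_{w,x_2}-\rho_w/q\|_1=o(1).\tag{5}$$

*(The rest of the ring sees only the product.)* The variable $(Y,g_2,\pi)$ arises from $\beta_1$ by one-sided refinements for the block: first add $z_0^S$, then the remaining data. It also arises from $\gamma_2$ by a one-sided refinement for $A_2$. Lemmas 4 and 7 give $E(A|Y,g_2,\pi)\le2\varepsilon$.

Now remove $\pi^{S\setminus T}$ and then $g_2^{S\setminus T}$, using Item 1 of Lemma 4. This gives $E(A|Y,g_2^T,\pi^T)=O(m_1)$, and therefore

$$H(g_1^T|\bar A,Y,g_2^T,\pi^T)\ge|T|\log q-O(m_1).$$

Given $(S,T)$, the coordinate $i$ is uniform in $T$. We apply subadditivity and discard $\pi^{T_0}$, which given $(Y,g_2^T)$ is a measurement on $A$. This yields

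$$\mathbb E_i\big[\log q-H(x_1|\bar A,Y',x_2,x_3x_2x_1)\big]=O(m_1/m_2).\tag{6}$$

*(Changing the middle label.)* For two values $\mathbf x,\mathbf x'$ of $(x_1,x_3)$, with projectors $[\mathbf x],[\mathbf x']$ on $A$, define

$$\Delta_{\mathbf x,\mathbf x'}(\rho)=\big\|\rho^{1/2}([\mathbf x]-[\mathbf x'])\rho^{1/2}\big\|_1.$$

In any purification of $\rho$, this is the trace-norm distance between the unnormalized states of the purifying system for the two outcomes. By (6),

$$\sum_w\Delta_{\mathbf x,\mathbf x'}(\rho_{w,x_2})=o(1)\qquad\text{whenever }x_3x_2x_1=x_3'x_2x_1'.$$

For subnormalized states, Powers–Størmer gives $|\Delta(\rho)-\Delta(\rho')|\le2\|\rho-\rho'\|_1^{1/2}$. Apply this to the direct sums over $w$ and use (5). We get

$$\sum_w\Delta_{\mathbf x,\mathbf x'}(\rho_w)=o(1)\tag{7}$$

whenever $x_3ux_1=x_3'ux_1'$ for *some* $u\in G$. For all $h,u\in G$, this covers both steps of

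$$(x_1,x_3)\to(hx_1,\;x_3uh^{-1}u^{-1})\to(x_1,\;x_3uh^{-1}u^{-1}h).$$

Each element of $D$ is a product of boundedly many commutators. By the triangle inequality, (7) holds whenever $x_1'=x_1$ and $x_3'\in x_3D$.

*(Constructing the unitary.)* Let $W=(z_0^{S_0},z_3^{S_0},\beta_1^{S^c})$. Let $\sigma(v,y,\eta)$ be the unnormalized state outside the block for outcomes $W=v$, $z_0^i=y$ and $\beta_1^i=\eta$.

Equation (7) compares conditional states of $\bar A$, which contains cut 2. Measure $x_2$ in these states and discard cut 2. Given $z_0^i$ and $z_3^i$, the value $\eta$ is determined by its left component $x_3x_2x_1$. For $s\in D_y$, replacing $\eta$ by $\eta s^{-1}$ preserves $z_3^i$. As $D$ is normal, this replacement amounts to changing $x_3$ within $x_3D$, with $x_1,x_2$ fixed.

Given $z_0^S$, all remaining measured variables are functions of the block's labels. Summing over them gives

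$$\sum_{v,\eta}\|\sigma(v,y,\eta)-\sigma(v,y,\eta s^{-1})\|_1=o(1).\tag{8}$$

For a fixed value of $z_0^{S_0}$, the block's space is the direct sum of the subspaces $\mathcal H_{v,\eta}$ whose labels are compatible with $(v,\eta)$. Their dimensions do not depend on $\eta$, because $W$ does not involve coordinate $i$. Use (1) to choose unitaries $\mathcal H_{v,\eta}\to\mathcal H_{v,\eta s^{-1}}$ that approximately match the corresponding components of $\Theta_y$. Their direct sum satisfies Item 1, and (8) gives Item 2. ∎

## D Proof of the Solvability Theorem

### D.1 Relations Between the Unitaries

Every $O_B(s,y)$ commutes with $z_0^{S_0},z_3^{S_0},z_6^{S_0},z_9^{S_0}$. A joint level set of these four variables is a tensor product over the caps and the three blocks, and on it $O_B(s,y)$ acts only on factor $B$. Unitaries belonging to different blocks therefore commute.

Let $\mathcal Q=\{(s,y):y\in G,\ s\in D_y\}$, and let $F$ be the free group on $\mathcal Q$. Define a homomorphism $\deg:F\to D\times D$ by $\deg(s,y)=s$. The group $G\times G$ acts on $\mathcal Q$, and hence on $F$, by

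$$t\cdot(s,y)=(tst^{-1},ty).$$

Put $f_1=1$, $f_2=\beta_1^i$ and $f_3=\beta_2^i\beta_1^i$, so that $z_{3B-3}^i=f_Bz_0^i$. For $a\in\mathcal Q$, define the unitary

$$a_B=\sum_{f\in G\times G}O_B(f\cdot a)\,[f_B=f].$$

Extend this to a representation $w\mapsto w_B$ of $F$.

If $a=(s,y)$, then $a_B$ multiplies $\gamma^i$, and each $f_{B'}$ with $B'>B$, on the right by $s^{-1}$. Thus $w_B$ is admissible of degree $\deg w$. Reindexing the sum that defines a generator on block $B'$ gives the exact identity

$$w_Bv_{B'}=(\deg w\cdot v)_{B'}\,w_B\qquad(B<B',\ v,w\in F).\tag{9}$$

Since $[f_B=f]\Theta_y=[f_B=f][z_{3B-3}^i=fy]\Theta$, Lemma 9 also gives

$$\|((s,y)_B-I)\Theta_y\|=o(1).\tag{10}$$

Write $X\approx X'$ if $\|(X-X')\Theta\|\to0$. This relation is preserved by left multiplication by unitaries. Suppose that $X,X'$ are admissible unitaries of the same degree, and that $\|(X-X')\Theta_y\|\to0$ for one $y$. Applying Item 1 of Lemma 8 to $(X-X')^\dagger(X-X')$ shows that $X\approx X'$. Hence (10) implies

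$$a_B^{\pm1}\approx a_{B'}^{\pm1},\qquad(s,y)_B(s',y)_B\approx(ss',y)_B.\tag{11}$$

Let $a,b\in\mathcal Q$ and $b'=\deg a\cdot b$. For $B<B'$, equations (9) and (11) give

$$a_Bb_B\approx a_Bb_{B'}=b'_{B'}a_B\approx b'_{B'}a_{B'}.$$

Using $(B,B')=(2,3)$, $(1,3)$ and $(1,2)$ in turn, we obtain

$$a_2b_2\approx b_3'a_3\approx a_1b_1\approx b_2'a_2.\tag{12}$$

**Lemma 10.** The set $N=\{w\in F:\deg w=1,\ w_2\approx I\}$ is a normal subgroup. The quotient $\mathcal G=F/N$ is a finite perfect central extension of $D\times D$.

*Proof.* It is a subgroup by the triangle inequality. If $w\in N$ and $a$ is a generator or its inverse, then (9) and (11) give

$$w_2a_2\approx w_2a_3=a_3w_2\approx a_3\approx a_2.$$

So $N$ is normal. By (12), $aba^{-1}=\deg a\cdot b$ in $\mathcal G$. It follows that $wbw^{-1}=\deg w\cdot b$ for every $w$, so the kernel of $\deg$ in $\mathcal G$ is central.

The image of $\deg$ contains $(h,h)$ and $(h,y^{-1}hy)$ for all $h,y\in D$. It thus contains $1\times[D,D]=1\times D$, and equals $D\times D$. By (11), each map $s\mapsto(s,y)$ is a homomorphism from $D_y\cong D$ to $\mathcal G$. So $\mathcal G$ is generated by perfect subgroups and is perfect. It is finite because it is a quotient of $\hat D\times\hat D$. ∎

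### D.2 The Contradiction

*Proof of Theorem 1.* Let $Z$ be the kernel of $\deg$ in $\mathcal G$. Pass to a subsequence along which

$$\phi_y(w)=\lim\langle\Theta_y|w_2|\Theta_y\rangle$$

exists for all $y\in G$ and $w\in F$. Each $w_2$ commutes with $z_0^i$, so $\|(w_2-I)\Theta_y\|\le\|(w_2-I)\Theta\|$. Each $\phi_y$ therefore descends to a positive-definite function on $\mathcal G$. We can write

$$\phi_y(w)=\sum_V\operatorname{Tr}[\tau_{y,V}V(w)],\qquad\tau_{y,V}\ge0,$$

where $V$ ranges over the irreducible unitary representations of $\mathcal G$. By (10), $\phi_y((s,y))=\phi_y(1)$. Hence $\tau_{y,V}$ is supported on vectors fixed by all $(s,y)$ with $s\in D_y$.

The function $\phi=\sum_y\phi_y$ has $\phi(1)=1$. It vanishes outside $Z$, by Item 2 of Lemma 8. If $Z$ acts in $V$ by the character $\omega$, Fourier inversion gives

$$\sum_y\tau_{y,V}=\frac{\dim V}{|\mathcal G|}\Big(\sum_{w\in Z}\phi(w)\overline{\omega(w)}\Big)I.$$

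Fix an $\omega$ for which the bracket is nonzero. We conclude:

> For every irreducible $V$ lying over $\omega$, there is a $y\in G$ such that $V$ has a nonzero vector fixed by $\{(s,y):s\in D_y\}$.

Let $M$ be the kernel of $\hat D\to D$, and let $\nu:\hat D\times\hat D\to\mathcal G$ be the surjection from Appendix A. Then $\nu^{-1}(Z)=M\times M$, and $\omega\circ\nu=\omega_1\otimes\omega_2$ on this subgroup. Fix an irreducible representation $\mu$ of $\hat D$ lying over $\omega_2$. Let $\lambda$ be any irreducible representation lying over $\omega_1$. The outer tensor product of $\lambda$ and $\mu$ is trivial on $\ker\nu$, so it is an irreducible representation of $\mathcal G$ lying over $\omega$. Choose $y$ as above.

Let $\theta_y$ be the lift to $\hat D$ of the automorphism $h\mapsto y^{-1}hy$ of $D$. It preserves $M$. Writing $\bar g$ for the image of $g\in\hat D$ in $D$, consider the two homomorphisms

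$$g\mapsto\nu(g,\theta_yg),\qquad g\mapsto\big((\bar g,y^{-1}\bar gy),y\big).$$

They have the same degree, so they differ by a homomorphism into $Z$. Since $\hat D$ is perfect, they are equal. The fixed vector is thus an invariant vector of $\lambda\otimes(\mu\circ\theta_y)$. By Schur's lemma, $\lambda\cong\bar\mu\circ\theta_y$.

As $\mu$ was fixed, any two irreducible characters of $\hat D$ lying over $\omega_1$ are related by an automorphism that preserves $M$. Proposition 5 implies that $D=\hat D/M$ is solvable. This is impossible because $D$ is nontrivial and perfect, so the assumed sequence of strategies does not exist.

Finally, the resulting bound gives $R(G)\ge(\log|G|+c)/2$, and hence $\alpha(G)<2$. ∎

## E The Quaternion Group

*Proof of Theorem 3.* Write $Q_8=\langle\mathsf a,\mathsf b\mid\mathsf a^4=1,\ \mathsf b^2=\mathsf a^2,\ \mathsf b\mathsf a\mathsf b^{-1}=\mathsf a^{-1}\rangle$.

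*(No power is TNC.)* Let $U$ be a projective representation of $Q_8^k$. For commuting $g,h$, write $U_gU_h=\chi_h(g)U_hU_g$. Then $\chi_h$ is a linear character of the centralizer of $h$, and $\chi_h(h)=1$.

Let $g$ be the element $\mathsf a^2$ of the first factor. If $h\ne1$ lies in the first factor, then $g$ is a power of $h$. If $h$ lies in another factor, then $g$ is a commutator in the centralizer of $h$. In both cases $\chi_h(g)=1$, so $U_g$ commutes with the whole representation. In a TNC representation it would then be a scalar, contradicting its orthogonality to $U_1$.

*(Achievability.)* Let $k$ be even. Write elements of $Q_8^k$ as $\mathsf a^u\mathsf b^v$, with $u\in\mathbb Z_4^k$ and $v\in\{0,1\}^k$. The elements with $\sum_ju_j$ even form a subgroup $H$ of index two.

The alternating $k\times k$ matrix with ones above the diagonal has Pfaffian one, so it defines a nondegenerate symplectic form on $\mathbb Z_4^k$. We can therefore choose Weyl operators $T_1,\dots,T_k$ on $(\mathbb C^4)^{\otimes k/2}$, rescaled by phases, with

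$$T_j^4=I,\qquad T_jT_l=\mathrm i\,T_lT_j\quad(j<l),$$

such that the products $T^u=T_1^{u_1}\cdots T_k^{u_k}$ are mutually orthogonal.

The operators $T_j^2$ commute and square to $I$. Put $W_j=\exp(\mathrm i\pi T_j^2/4)$. The $W_j$ commute, and $W_j^2=\mathrm i\,T_j^2$. When $\sum_lu_l$ is even,

$$T_j^2T^u=(-1)^{\sum_{l\ne j}u_l}T^uT_j^2=(-1)^{u_j}T^uT_j^2.$$

Conjugation by $W_j$ therefore fixes $T^u$ if $u_j$ is even, and multiplies it by $\mathrm i\,T_j^2$ if $u_j$ is odd. Up to a phase, it replaces $u_j$ by $-u_j$. These are the multiplication rules of $H$, so $U(\mathsf a^u\mathsf b^v)=T^uW^v$ is a projective representation of $H$ on $k$ qubits.

Let $\mathsf a_1$ denote $\mathsf a$ in the first factor. The senders write $x=\mathsf a_1^{e}x'$ and $y=y'\mathsf a_1^{e'}$, with $x',y'\in H$ and $e,e'\in\{0,1\}$. They then send three things.

1. They send $e$ and $e'$, using one qubit each.
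2. They dense network code the $v$-component of $x'y'$, which is a sum in $\mathbb Z_2^k$. This uses $k/2$ qubits each [6].
3. They apply $U(x')$ and $U(y')^T$ to a maximally entangled state and send it, using $k$ qubits each.

The receiver learns $v$ from the second part. For that $v$, the states $|T^uW^v\rangle\!\rangle$ are mutually orthogonal, so the third part determines $u$. The receiver thus knows $x'y'$ and recovers $xy$. Since $\log|Q_8^k|=3k$, this proves $\alpha(Q_8)=2$. ∎
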